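# AN ELEMENTARY PROOF OF THE CALCULUS RULES FOR LIMITING SUBJETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the Ioffe–Penot sum rule for limiting 2-subjets of lower semicontinuous functions in finite dimensions, under the original qualification condition. The theorem on sums of Crandall–Ishii–Lions, Alexandrov's theorem and Jensen's lemma are not used, nor is any measure theory. Variables are separated instead by maximizing a determinant over subhessians and testing with one explicit barrier. The same argument yields the Ioffe–Penot chain rule for a $C^1$ inner map, with their qualification condition normalized as in their proof.

## 1. INTRODUCTION

A 2-subjet of a nonsmooth function is a second order Taylor expansion which is only required to hold from below. Limits of such expansions are basic objects in second order nonsmooth analysis and in the theory of viscosity solutions. Ioffe and Penot [9] proved that for lower semicontinuous functions on a Euclidean space these limits obey a sum rule and a chain rule, under qualification conditions on the subjets that escape to infinity. Their proof has two stages: an approximate, or "fuzzy", rule is established first, and then one passes to the limit.

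The depth lies in the first stage. Penalization produces a subhessian of a function $f_1(x_1)+\dots+f_k(x_k)$, but this matrix couples the variables, and a block diagonal one is needed. In [9] it is supplied by the theorem on sums [4], [5]. The proofs of that theorem known to us regularize the functions and then combine two measure-theoretic results. Alexandrov's theorem gives second derivatives almost everywhere, and Jensen's lemma [10] gives a set of contact points of positive measure.

We show that points of twice differentiability need not be found at all. Among the subhessians $A$ lying above a given matrix $G$, we make $\det(A-G)$ as large as possible. If the limiting matrix had a nonzero off-diagonal block, there would be room to push a small Gaussian bump up against the graph, and this would increase the determinant. This is Lemma 3.2, and it is the main new point.

A single fuzzy rule then covers both sums and compositions. At the second stage we keep the selection of subhessians of least norm from [9], but replace the subsequent estimates by a short matrix argument valid for every norm. Only compactness, linear algebra and differential calculus are used. The sum rule and the chain rule, Theorems 5.1 and 5.5 of [9], are Theorems 5.1 and 5.2 below. The normalization needed in the latter is specified in Section 4.

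## 2. DEFINITIONS AND ELEMENTARY PROPERTIES

All spaces are finite-dimensional and Euclidean, with inner product $(\cdot|\cdot)$. We write $L_s(X)$ for the symmetric operators on $X$, ordered as quadratic forms; $A>B$ means that $A-B$ is positive definite. Each space $L_s(X)$ carries a fixed norm. In [9] this norm is required to be monotone on positive semidefinite operators; here it is arbitrary. Functions are extended-real-valued, and "l.s.c." means lower semicontinuous.

**Definition 2.1.** Let $f(x)$ be finite. The *Fréchet 2-subjet* $\partial^2_-f(x)$ is the set of $(x^*,A)\in X\times L_s(X)$ such that
$$f(x+h)\ge f(x)+(x^*|h)+\tfrac12(Ah|h)+o(\|h\|^2).$$
The operators $A$ that occur with a given $x^*$ form the set $\partial^2_-f(x,x^*)$ of *subhessians*.

**Definition 2.2.** The *limiting 2-subjet* $\bar\partial^2f(x)$ is the set of limits of sequences $(x_n^*,A_n)\in\partial^2_-f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$. For a continuous map $F:X\to Y$, the *limiting cojet* $\bar D^2F(y^*,x)$ is the set of limits of sequences $(x_n^*,A_n)\in\partial^2_-(z_n^*\circ F)(x_n)$ with $x_n\to x$ and $z_n^*\to y^*$. Here $z^*\circ F=(z^*|F(\cdot))$.

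The following facts are immediate from the definitions.

**(P1)** The set $\partial^2_-f(x,x^*)$ is closed. A pair in $\partial^2_-f(x)$, $\bar\partial^2f(x)$ or $\bar D^2F(y^*,x)$ stays in that set when its operator is replaced by a smaller one.

**(P2)** If $\varphi$ is $C^2$ and $f-\varphi$ has a finite local minimum at $x$, then $(\nabla\varphi(x),\nabla^2\varphi(x))\in\partial^2_-f(x)$. If $(x^*,A)\in\partial^2_-f(x)$ and $A'<A$, then $h\mapsto f(x+h)-(x^*|h)-\frac12(A'h|h)$ has a strict local minimum at $0$.

**(P3)** If $f(x+h)-f(x)\le g(y+h)-g(y)$ for small $h$, then $\partial^2_-f(x)\subset\partial^2_-g(y)$. If $g$ is $C^2$, then $\partial^2_-g(y)$ consists of the pairs $(\nabla g(y),A)$ with $A\le\nabla^2g(y)$.

**(P4)** Let $f_i$ be l.s.c. and finite at $x_i$, and let $x_{i,n}\to x_i$, for $i=1,\dots,k$. If $\limsup_n\sum_if_i(x_{i,n})\le\sum_if_i(x_i)$, then $f_i(x_{i,n})\to f_i(x_i)$ for each $i$.

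## 3. FUZZY CALCULUS

Let $E=X_1\times\dots\times X_k$. For $A\in L_s(E)$, let $A^d$ be the block diagonal operator obtained by deleting the off-diagonal blocks of $A$.

**Theorem 3.1.** *Let $T:Z\to E$ be linear and injective, and let $x\in Z$. Let $\Phi(y)=\sum_if_i(y_i)$, where $f_i$ is l.s.c. near $(Tx)_i$ and finite at that point. Suppose that $(x^*,A)\in\partial^2_-(\Phi\circ T)(x)$ and $\varepsilon>0$. Then there are $y,p\in E$ and $D=\operatorname{diag}(D_1,\dots,D_k)$ such that $(p_i,D_i)\in\partial^2_-f_i(y_i)$ for each $i$, and*
$$\|y-Tx\|<\varepsilon,\qquad \Phi(y)<\Phi(Tx)+\varepsilon,\qquad \|T^*p-x^*\|<\varepsilon,\qquad T^*DT\ge A-\varepsilon I.$$

The separation of variables is carried out in the next lemma.

**Lemma 3.2.** *Let $U(z)=\sum_iu_i(z_i)$, where the $u_i:X_i\to\mathbb R$ are continuous. Suppose that, for some $\lambda$, all subhessians of $U$ are $\le\lambda I$. Let $W\subset E\times E$ be open and let $G\in L_s(E)$. If the set*
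$$\mathcal J=\{(z,p,A):\ (z,p)\in W,\ \ (p,A)\in\partial^2_-U(z),\ \ A>G\}$$
*is nonempty, then it contains a triple whose operator is block diagonal.*

*Proof.* The operators in $\mathcal J$ lie between $G$ and $\lambda I$. Hence $m=\sup_{\mathcal J}\det(A-G)$ is finite and positive, and there is a maximizing sequence $(z_n,p_n,A_n)$ with $A_n\to A$. As $A\ge G$ and $\det(A-G)=m>0$, we have $A>G$. By (P2), after lowering the $A_n$ by multiples of $I$ that tend to zero, we may assume that
$$R_n(h):=U(z_n+h)-U(z_n)-(p_n|h)-\tfrac12(A_nh|h)\ge0\tag{1}$$
in a neighborhood of $0$ depending on $n$. Apply (1) to the $k$ vectors $(0,\dots,h_i,\dots,0)$ and add. Since $U$ is a sum of functions of separate variables, we obtain
$$R_n(h)\ge\tfrac12\big((A_n^d-A_n)h\,\big|\,h\big)\tag{2}$$
near $0$. In particular $(p_n,A_n^d)\in\partial^2_-U(z_n)$. If $A^d=A$, then $A_n^d\to A>G$, so $(z_n,p_n,A_n^d)\in\mathcal J$ for large $n$ and we are done.

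Suppose that $A^d\ne A$. The operator $A^d-A$ has trace zero, so its quadratic form is positive at some unit vector $a$. Hence there are $c>0$ and $\delta\in(0,1)$ such that, for all large $n$,
$$\tfrac12\big((A_n^d-A_n)h\,\big|\,h\big)\ge c\qquad\text{when }\|h-a\|\le\delta.\tag{3}$$
Put $M=(A-G)^{-1}>0$, and let
$$\Sigma=\{h:\delta\le\|h-a\|\le1\},\qquad \psi(h)=\exp(-\alpha\|h-a\|^2)-\exp(-\alpha).$$
We fix $\alpha>0$ so large that, on $\Sigma$,
$$\operatorname{tr}\big(M\nabla^2\psi(h)\big)=2\alpha\exp(-\alpha\|h-a\|^2)\,\big[2\alpha\,(M(h-a)|h-a)-\operatorname{tr}M\big]>0.$$
Uniformly on the compact set $\Sigma$,
$$\det\big(A+t\nabla^2\psi(h)-G\big)=m\big[1+t\operatorname{tr}(M\nabla^2\psi(h))+O(t^2)\big].$$
We can therefore fix a small $t\in(0,c)$, and then a large $n$, so that (3) holds and
$$A_n+t\nabla^2\psi(h)>G,\qquad \det\big(A_n+t\nabla^2\psi(h)-G\big)>m\qquad\text{for all }h\in\Sigma.\tag{4}$$

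For small $r>0$, consider $V(h)=r^{-2}R_n(rh)-t\psi(h)$ on the ball $\|h\|\le3$. We have $V(0)=0$. Where $\|h-a\|<\delta$, we have $V\ge c-t>0$ by (2) and (3). Where $\|h-a\|>1$, we have $V>0$ by (1), because $\psi<0$ there. So $V$ attains its minimum at some $h\in\Sigma$, and this point is interior to the ball. By (P2),
$$\Big(p_n+r\big(A_nh+t\nabla\psi(h)\big),\ \ A_n+t\nabla^2\psi(h)\Big)\in\partial^2_-U(z_n+rh).$$
The base point and the first component differ from $z_n$ and $p_n$ by $O(r)$, so they form a pair in $W$ when $r$ is small. By (4), we have found a triple in $\mathcal J$ whose determinant exceeds $m$. This is a contradiction. $\square$

*Proof of Theorem 3.1.* We may assume that $x=0$ and $\Phi(0)=0$. Let $S$ be a linear left inverse of $T$, let $\Pi$ be the orthogonal projection of $E$ onto $T(Z)^\perp$, and put
$$q(z)=(x^*|Sz)+\tfrac12\big((A-\tfrac\varepsilon2I)Sz\,\big|\,Sz\big).$$
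By (P2) there is $\rho\in(0,\varepsilon)$ such that, on $K=\{y:\max_i\|y_i\|\le\rho\}$, the $f_i$ are l.s.c. and bounded below, and
$$\Phi(y)>q(y)\qquad\text{for all }y\in K\cap T(Z),\ y\ne0.\tag{5}$$

For $\lambda>0$ consider the Moreau envelope
$$U(z)=\min_{y\in K}\Big\{\Phi(y)+\tfrac\lambda2\|z-y\|^2\Big\}.$$
Since $K$ is a product, $U$ is a sum of finite continuous functions of the separate variables $z_i$. Let $y$ attain the minimum for $z$. Using $y$ as a competitor for $z+h$, we get
$$U(z+h)-U(z)\le\lambda(z-y|h)+\tfrac\lambda2\|h\|^2.$$
If $y\in\operatorname{int}K$, the competitor $y+h$ gives $U(z+h)-U(z)\le\Phi(y+h)-\Phi(y)$ for small $h$. By (P3), every $(p,D)\in\partial^2_-U(z)$ therefore satisfies
$$y=z-p/\lambda,\qquad D\le\lambda I,\qquad\text{and}\quad(p,D)\in\partial^2_-\Phi(y)\ \text{ if }y\in\operatorname{int}K.\tag{6}$$

Let $z_\lambda$ minimize $U-q+\frac\lambda2\|\Pi\,\cdot\|^2$ over $K$, and let $y_\lambda$ attain the minimum defining $U(z_\lambda)$. As $U(0)\le0$, comparison with $z=0$ gives
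$$\Phi(y_\lambda)+\tfrac\lambda2\|z_\lambda-y_\lambda\|^2+\tfrac\lambda2\|\Pi z_\lambda\|^2\le q(z_\lambda).\tag{7}$$
Thus $z_\lambda-y_\lambda\to0$ and $\Pi z_\lambda\to0$ as $\lambda\to\infty$. Every cluster point $w$ of $y_\lambda$ then lies in $K\cap T(Z)$ and satisfies $\Phi(w)\le q(w)$. By (5), $y_\lambda\to0$ and $z_\lambda\to0$.

For large $\lambda$ the point $z_\lambda$ is interior to $K$, so (P2) gives $(p_\lambda,H)\in\partial^2_-U(z_\lambda)$, where
$$p_\lambda=\nabla q(z_\lambda)-\lambda\Pi z_\lambda,\qquad H=\nabla^2q-\lambda\Pi.$$
Since $T^*\Pi=0$, we have $T^*HT=A-\frac\varepsilon2I$ and $T^*p_\lambda\to x^*$. Moreover $z_\lambda-p_\lambda/\lambda=y_\lambda\to0$ by (6), and $U(z_\lambda)\le q(z_\lambda)\to0$ by (7). So we can fix $\lambda$ such that $(z_\lambda,p_\lambda)$ belongs to the open set
$$W=\{(z,p):\ \|z-p/\lambda\|<\rho,\ \ U(z)<\varepsilon,\ \ \|T^*p-x^*\|<\varepsilon\}.$$

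Choose $\eta>0$ with $\eta T^*T\le\frac\varepsilon2I$, and apply Lemma 3.2 with $G=H-\eta I$. We obtain $(z,p)\in W$ and a block diagonal $D>G$ with $(p,D)\in\partial^2_-U(z)$. Then $T^*DT\ge A-\varepsilon I$. The point $y=z-p/\lambda$ satisfies $\|y\|<\rho$ and $\Phi(y)\le U(z)<\varepsilon$, and $(p,D)\in\partial^2_-\Phi(y)$ by (6). Varying one $y_i$ at a time gives $(p_i,D_i)\in\partial^2_-f_i(y_i)$. $\square$

For $Tu=(u,\dots,u)$, Theorem 3.1 is a fuzzy sum rule. Another choice of $T$ handles compositions.

**Corollary 3.3.** *Let $F:X\to Y$ be differentiable near $x$, and let $g$ be l.s.c. near $F(x)$ and finite at $F(x)$. Suppose that $(x^*,A)\in\partial^2_-(g\circ F)(x)$ and $\varepsilon>0$. Then there are $u\in X$, $v,w^*\in Y$ and pairs*
$$(v^*,B)\in\partial^2_-g(v),\qquad(u^*,C)\in\partial^2_-(w^*\circ F)(u)$$
*such that $\|u-x\|$, $\|v-F(x)\|$, $\|u^*-x^*\|$, $\|v^*-w^*\|$ and $g(v)-g(F(x))$ are less than $\varepsilon$, and, with $L=F'(u)$,*
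$$L^*BL+C\ge A-\varepsilon(I+L^*L).$$

*Proof.* We may take $\varepsilon$ so small that $F$ is differentiable within distance $\varepsilon$ of $x$. Let $f_1$ be $0$ on the graph of $F$ and $+\infty$ elsewhere in $X\times Y$. Let $f_2=g$ and $T(u,v)=((u,v),v)$. Near $(x,F(x))$ we have $\Phi(T(u,v))\ge g(F(u))$, with equality on the graph. Hence $((x^*,0),\operatorname{diag}(A,0))\in\partial^2_-(\Phi\circ T)(x,F(x))$.

Theorem 3.1 provides $((u^*,-w^*),P)\in\partial^2_-f_1(u,F(u))$ and $(v^*,B)\in\partial^2_-g(v)$ which satisfy the five required estimates, together with
$$P+\operatorname{diag}(0,B)\ge\operatorname{diag}(A,0)-\varepsilon I.$$
Put $Jh=(h,Lh)$ and $C=J^*PJ$. Restricting the last inequality to the vectors $Jh$ gives the asserted one. Finally, test the subjet of $f_1$ on the increments $(h,F(u+h)-F(u))=Jh+o(\|h\|)$. This gives
$$0\ge(u^*|h)-(w^*|F(u+h)-F(u))+\tfrac12(Ch|h)+o(\|h\|^2),$$
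that is, $(u^*,C)\in\partial^2_-(w^*\circ F)(u)$. $\square$

## 4. EFFICIENT SUBHESSIANS AND SINGULAR SUBJETS

The qualification conditions are stated in terms of the following notions from [9].

**Definition 4.1.** A pair $(x^*,A)\in\partial^2_-f(x)$ is *efficient* if $\|B\|\ge\|A\|$ for every $B\in\partial^2_-f(x,x^*)$ with $B\ge A$. The set of efficient pairs is denoted by $\partial^2_{\rm eff}f(x)$.

**Definition 4.2.** The *singular 2-subjet* $\partial^2_\infty f(x)$ is the set of limits of sequences $\lambda_n(x_n^*,A_n)$, where
$$\lambda_n\to0_+,\qquad x_n\to x,\qquad f(x_n)\to f(x),\qquad(x_n^*,A_n)\in\partial^2_{\rm eff}f(x_n).$$
The *singular cojet* $D^2_\infty F(y^*,x)$ is the set of limits of sequences $\lambda_n(x_n^*,A_n)$, where
$$\lambda_n\to0_+,\qquad x_n\to x,\qquad\lambda_nz_n^*\to y^*,\qquad(x_n^*,A_n)\in\partial^2_{\rm eff}(z_n^*\circ F)(x_n).$$

The singular cojet enters only the chain rule. In [9, Definition 4.2] the condition on the multiplier can be read as $z_n^*\to y^*$. The condition $\lambda_nz_n^*\to y^*$ is the one actually used in the proof there, at formula (18). Example 6.1 shows that the chain rule is false under the other reading.

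We shall need one fact about matrices.

**Lemma 4.3.** *If $0\le P\le B$ and $0\le D_n\to B$, then there are $P_n\to P$ with $0\le P_n\le D_n$.*

*Proof.* The operator $P$ vanishes on $\ker B$. Define $C$ to be $B^{-1/2}PB^{-1/2}$ on the range of $B$ and $0$ on $\ker B$. Then $0\le C\le I$ and $P=B^{1/2}CB^{1/2}$. Since the square root is continuous on positive semidefinite operators, $P_n=D_n^{1/2}CD_n^{1/2}$ has the required properties. $\square$

## 5. THE MAIN RESULTS

**Theorem 5.1** (Ioffe–Penot). *Let $f_1,\dots,f_k$ be l.s.c. near $x\in X$ and finite at $x$. Assume that*

**(QA)** *whenever $(x_i^*,B_i)\in\partial^2_\infty f_i(x)$ for $i=1,\dots,k$, with $\sum_ix_i^*=0$ and $\sum_iB_i\ge0$, one has $x_i^*=0$ and $B_i\ge0$ for every $i$.*

*Then*
$$\bar\partial^2(f_1+\dots+f_k)(x)\subset\bar\partial^2f_1(x)+\dots+\bar\partial^2f_k(x).$$

*Proof.* Let $(x^*,A)$ belong to the left side. Apply Theorem 3.1, with $Tu=(u,\dots,u)$ and $\varepsilon=1/n$, along a sequence of subjets defining $(x^*,A)$. In view of (P4), we obtain $x_{i,n}\to x$ with $f_i(x_{i,n})\to f_i(x)$, vectors $x_{i,n}^*$ with $\sum_ix_{i,n}^*\to x^*$, and operators $\tilde A_n\to A$, for which the constraints
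$$A_{i,n}\in\partial^2_-f_i(x_{i,n},x^*_{i,n})\quad(i=1,\dots,k),\qquad\sum_iA_{i,n}\ge\tilde A_n\tag{8}$$
can be satisfied. By (P1) we may choose a solution of (8) that minimizes $\sum_i\|A_{i,n}\|$. Each pair $(x_{i,n}^*,A_{i,n})$ is then efficient. Put
$$r_n=\sum_i\big(\|x_{i,n}^*\|+\|A_{i,n}\|\big).$$

If $(r_n)$ has a bounded subsequence, a passage to the limit gives $(x_i^*,A_i)\in\bar\partial^2f_i(x)$ with $\sum_i x_i^*=x^*$ and $\sum_i A_i\ge A$. Lowering $A_1$, as (P1) allows, we obtain equality and the proof is complete.

Suppose instead that $r_n\to\infty$. Along a subsequence,
$$r_n^{-1}(x_{i,n}^*,A_{i,n})\to(u_i^*,B_i)\in\partial^2_\infty f_i(x).$$
These limits are not all zero, $\sum_iu_i^*=0$, and
$$0\le D_n:=r_n^{-1}\Big(\sum_iA_{i,n}-\tilde A_n\Big)\to B:=\sum_iB_i.$$
By (QA), all $u_i^*=0$ and all $B_i\ge0$. So there is $j$ with $B_j\ne0$, and $0\le B_j\le B$. Lemma 4.3 gives $P_n\to B_j$ with $0\le P_n\le D_n$.

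Replace $A_{j,n}$ by $A_{j,n}-r_nP_n$. This operator is still a subhessian because $P_n\ge0$, and the inequality in (8) persists because $P_n\le D_n$. Its norm is $o(r_n)$, whereas $\|A_{j,n}\|/r_n\to\|B_j\|>0$. This contradicts minimality. $\square$

**Theorem 5.2** (Ioffe–Penot). *Let $F:X\to Y$ be differentiable near $x$, with $F'$ continuous at $x$, and put $L=F'(x)$. Let $g$ be l.s.c. near $y=F(x)$ and finite at $y$. With $D^2_\infty F$ as in Definition 4.2, assume that*

**(QC)** *whenever $(y^*,B)\in\partial^2_\infty g(y)$, $(0,C)\in D^2_\infty F(y^*,x)$ and $L^*BL+C\ge0$, one has $y^*=0$ and $B=0$.*

*Then for every $(x^*,A)\in\bar\partial^2(g\circ F)(x)$ there are $(y^*,B)\in\bar\partial^2g(y)$ and $C\in L_s(X)$ such that*
$$(x^*,C)\in\bar D^2F(y^*,x),\qquad A=L^*BL+C.$$

*Proof.* Apply Corollary 3.3 along a sequence defining $(x^*,A)$, and use (P4). We obtain
$$u_n\to x,\quad v_n\to y,\quad g(v_n)\to g(y),\quad u_n^*\to x^*,\quad v_n^*-w_n^*\to0,\quad\tilde A_n\to A,$$
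for which, with $L_n=F'(u_n)\to L$, the constraints
$$B_n\in\partial^2_-g(v_n,v_n^*),\qquad C_n\in\partial^2_-(w_n^*\circ F)(u_n,u_n^*),\qquad L_n^*B_nL_n+C_n\ge\tilde A_n$$
can be satisfied. Choose a solution minimizing $\|B_n\|+\|C_n\|$, so that $(v_n^*,B_n)$ and $(u_n^*,C_n)$ are efficient. Put $r_n=\|w_n^*\|+\|B_n\|+\|C_n\|$. If $(r_n)$ has a bounded subsequence, we pass to the limit and lower $C$ to obtain equality.

Otherwise, along a subsequence, $r_n^{-1}(w_n^*,B_n,C_n)\to(y^*,B,C)\ne0$. This triple satisfies the premises of (QC), so $y^*=0$, $B=0$ and $\|C\|=1$. The operator $\tilde A_n-L_n^*B_nL_n\le C_n$ is then an admissible replacement for $C_n$, and its norm is $o(r_n)$. This contradicts minimality. $\square$

## 6. COMPARISON WITH OTHER WORKS

For $T=I$, Theorem 3.1 is an approximate form of the theorem on sums, so the result quoted in [9, Lemma 3.2] has been proved here in the form needed. The established route to it is that of [4], [5]. The later treatments of Harvey–Lawson [7] and Payne–Redaelli [13] reorganize the argument, but still rest on Alexandrov's theorem and the Jensen–Słodkowski lemma. Even the short proof of Alexandrov's theorem by Azagra, Cappello and Hajłasz [2] uses Rademacher's theorem and Lebesgue density points. Lemma 3.2 takes the place of all of these. We know of no earlier proof of Theorem 5.1, or of the theorem on sums, that avoids measure theory. A Riemannian version of the calculus of [9] is given in [1].

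Several of our tools are classical.

- The function $\psi$ is Hopf's barrier [8], used on a nonsmooth function in the manner of Calabi [3].
- Maximizing a determinant is familiar from John's ellipsoid theorem [12]. Looking for regularity where a derivative is almost maximal is in the spirit of Preiss [14].
- Property (6) of the envelope and the penalization (7) are standard in viscosity theory [11], [5].
- The factorization in Lemma 4.3 is a case of Douglas's lemma [6].

The least norm selection in Section 5, the use of the graph in Corollary 3.3 and the limiting argument in Theorem 5.2 are due to Ioffe and Penot. Allowing a general $T$ makes their analysis of projections [9, Proposition 3.3] unnecessary. Their proof of the sum rule ends by bounding the norm of an operator through the values of its quadratic form on the unit sphere, a step suited to the supremum norm. Lemma 4.3 shortens that part and covers every norm.

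We finish by justifying the normalization in Definition 4.2. Nothing above depends on this example.

**Example 6.1.** *Theorem 5.2 fails if $\lambda_nz_n^*\to y^*$ is replaced by $z_n^*\to y^*$ in Definition 4.2.*

Use the supremum norm on operators. Let $F:\mathbb R^2\to\mathbb R^3$ be $F(u)=(u,\|u\|^2)$, and let $x=0$. Put $u_0=0$, $u_n=(10^{-n},0)$ for $n\ge1$, $y_n=F(u_n)$ and $\nu_n=(-2u_n,1)$. Define
$$\gamma_0(y)=-\sum_{n\ge0}4^{-n}\|y-y_n\|^{1/2},$$
$$\gamma_n(y)=\gamma_0(y_n)-\eta_n+n(\nu_n|y-y_n)-\tfrac n2\|y-y_n\|^2\qquad(n\ge1).$$
The function $\gamma_0$ has an upward cusp at $y_n$. So for $n\ge1$ we can choose a closed ball $V_n$ about $y_n$, of radius at most $10^{-n-1}$, and then $\eta_n\in(0,1/n)$, such that $\gamma_0<\gamma_n$ on $\partial V_n$ and $\nabla\gamma_0\ne\nabla\gamma_n$ on $V_n\setminus\{y_n\}$. Let $g=\min(\gamma_0,\gamma_n)$ on $V_n$ and $g=\gamma_0$ elsewhere. Then $g$ is continuous.

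There are no Fréchet subjets of $g$ at $0$, because $g(y)-g(0)\le-\frac23\|y\|^{1/2}$. By (P3), there are none at points of $V_n$ where $\gamma_0=\gamma_n$. Near any other point $y$, the function $g$ is smooth and equals a single $\gamma_j$.

Put $\tau(B)=B_{11}+B_{22}$, which is the trace of $L^*BL$. The Hessian of $-\|y\|^{1/2}$ is $\|y\|^{-3/2}\big(\frac34\,yy^{\mathsf T}/\|y\|^2-\frac12I\big)$, and that of $\gamma_n$ is $-nI$. Consequently, at the smooth points near $0$,
$$\|\nabla g(y)\|+\|\nabla^2g(y)\|\le-4\tau(\nabla^2g(y)),\qquad\tau(\nabla^2g(y))\to-\infty\ \text{ as }y\to0.$$
The second relation shows that $\bar\partial^2g(0)=\emptyset$. An efficient subhessian $B$ at $y$ satisfies $B\le\nabla^2g(y)$ and $\|B\|\le\|\nabla^2g(y)\|$. Hence the first relation gives $\|y^*\|+\|B\|\le-4\tau(B)$ for all $(y^*,B)\in\partial^2_\infty g(0)$. Under the altered definition $D^2_\infty F(y^*,0)=\{(0,0)\}$, because $F$ is $C^2$. So (QC) holds.

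On the other hand, for $n\ge1$ and $u$ near $u_n$,
$$g(F(u))-g(y_n)=n\|u-u_n\|^2-\tfrac n2\|F(u)-y_n\|^2\ge0.$$
Thus $(0,0)\in\bar\partial^2(g\circ F)(0)$, although $\bar\partial^2g(0)$ is empty. $\square$
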